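\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\algo}{\texttt{Patch}}
\DeclareMathOperator{\suc}{succ}

\title{One Path per Penalty: Exact Peak Solutions for\\ Deterministic MDPs with Negative Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a deterministic Markov Decision Process (MDP) with sparse positive rewards, the optimal value function is a maximum of exponentially decaying peaks, one for each reward. Negative rewards break this formula. This paper asks on how many states the formula has to fail. We prove that when actions are reversible and commute, as in a grid world, $p$ penalties of any size leave a peak formula exact outside $p$ disjoint shortest paths, one through each penalty. The number of peaks needed is bounded independently of the number of states. On a $d$-dimensional grid of side $N$, the worst-case number of exceptional states is
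\[
\Theta\Big(\min\big\{N^d,\ pN\sqrt{1+\log_N p}\,\big\}\Big),
\]
with absolute constants. Until the grid is full, the dimension plays no role. On the hypercube the bound is $O(p\sqrt{\log 2p})$, where known results on Lipschitz functions give $O(pd)$. We also give an algorithm that computes the exact value function, as a list of peaks and a table of exceptions, in a number of operations polynomial in $d$, $N$ and the number of reward sources.
\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) is solved once its optimal value function is known, since an agent then acts optimally by comparing the states it can reach next. A table of all values is usually too large to store. Bertram, Yang and Wei \cite{byw} described the value function of a deterministic MDP with a few positive rewards by a short formula. Each reward creates a \emph{peak} that decays exponentially with distance, and the value of a state is the largest contribution from any peak.

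With negative rewards, or \emph{penalties}, no such formula is correct in general. The effect of a penalty is also not local. Two penalties beside a goal change the value of a whole quadrant of the plane. It is therefore natural to ask how much of the formula can be saved: \emph{if the peaks may be chosen afresh, on how many states must the best peak formula be wrong, and where do those states lie?}

This paper answers both parts. The exceptions can be confined to one shortest path per penalty (Theorems \ref{thm:repair} and \ref{thm:mdp}). On grids we determine their worst-case number up to an absolute constant, for every side length, dimension and number of penalties (Theorems \ref{thm:upper} and \ref{thm:lower}). We then show how to find the peaks together with a small table of exceptions, using only neighbor and distance queries (Theorem \ref{thm:algo}).

We consider deterministic, non-terminating MDPs in which every move can be undone and rewards depend only on the state. The rewards and the discount factor are otherwise arbitrary.

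\section{Background}

\subsection{Markov Decision Processes}

A \emph{reversible world} is a finite connected undirected graph without loops, on a set $S$ of at least two states. An action moves the agent from $s$ to a neighbor $s'\sim s$, and at most $|A|$ actions are available at any state. The graph distance is $\delta$. Given a reward function $R:S\to\mathbb R$ and a discount factor $0<\gamma<1$, the optimal value function is the unique solution of
\begin{equation}\label{eq:bellman}
V^*(s)=R(s)+\gamma\max_{s'\sim s}V^*(s').
\end{equation}
A state with $R(s)\ne0$ is a \emph{reward source}, and one with $R(s)<0$ is a \emph{penalty}. There are $|R|\ge1$ reward sources, of which $p$ are penalties. The \emph{grid} of side $N\ge2$ and dimension $d\ge1$ has states $\{0,\dots,N-1\}^d$ and unit moves along the axes. The case $N=2$ is the hypercube.

\subsection{Peaks}

\begin{definition}
A \emph{peak function} with $k\ge1$ peaks is a function
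\[
W(s)=\max_{1\le i\le k}\ v_i\,\gamma^{\delta(s,s_i)},\qquad s_i\in S,\quad v_i\in\mathbb R.
\]
A state is an \emph{exception} for $W$ if $W(s)\ne V^*(s)$. We write $E$ for the least number of exceptions of any peak function.
\end{definition}

Note that a peak function is positive either everywhere or nowhere. Also, if $W(y)>0$, then $W(x)\ge\gamma^{\delta(x,y)}W(y)$ for every $x$, by the triangle inequality. Call $(x,y)$ a \emph{conflict} if
\begin{equation}\label{eq:conflict}
V^*(y)>0\quad\text{and}\quad V^*(x)<\gamma^{\delta(x,y)}V^*(y).
\end{equation}
Every peak function has an exception in every conflict.

\section{Related Work}

Peaks were introduced in \cite{byw} for positive rewards, and \cite{memoryless} removed the dependence of the running time on $|S|$ in the same setting. Later applications handle penalties by building a second peak function from them and subtracting it, which is an approximation \cite{pursuit}. Maxima of simple functions are also used to approximate value functions in max-plus methods \cite{bach}.

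After taking logarithms, a positive peak function is a Lipschitz function, so our question is related to property testing. The closest result is due to Chakrabarty and Seshadhri \cite{cs13}: a function on the hypercube can be made Lipschitz by changing a number of values proportional to its number of violated edges. Since $p$ states meet at most $pd$ edges, this gives $O(pd)$ exceptions. For the different property of monotonicity, the directed Talagrand inequalities \cite{kms,prw,bkr} give a repair of size $O(p\sqrt d)$. The recently proved Daykin--Frankl conjecture likewise bounds a convex subset of the hypercube of width $p$ by $O(p\sqrt d)$ \cite{williams}. All of these bounds grow with the dimension.

Several of our tools come from that literature. Disjoint monotone paths in the hypercube were studied by Lehman and Ron \cite{lr} and by Bastide et al.\ \cite{bgjj}. The injection in Lemma \ref{lem:persist} adapts the proof of the Lehman--Ron theorem in \cite{cs24}. Lemma \ref{lem:sort} is a form of the sorting argument of \cite{gglrs}, and the separate treatment of short and long violations follows \cite{cs16}.

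We have found no earlier result that confines a Lipschitz repair to one path per deleted state, or that bounds its size independently of the dimension.

\section{Methodology}

We first state a repair theorem for functions on the transition graph, and then apply it to the logarithm of the value function.

\subsection{Commutative Transition Graphs}

\begin{definition}
A reversible world is \emph{commutative} if $S$ lies in an abelian group, the actions form a finite set $A=-A$ of nonzero group elements, the neighbors of $s$ are the elements $s+a\in S$ with $a\in A$, and for all $a,b\in A$:
\begin{enumerate}
\item[(C1)] if $s,\ s+a,\ s+a+b\in S$ and $a+b\neq0$, then $s+b\in S$;
\item[(C2)] if $s,\ t,\ s+a,\ t+a\in S$, then $\delta(s+a,t+a)=\delta(s,t)$.
\end{enumerate}
\end{definition}

Grids are commutative. So is any finite abelian group with a symmetric generating set of moves, such as a torus with king's moves.

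\begin{definition}
A function $u:S\to\mathbb R$ is \emph{Lipschitz} if $|u(x)-u(y)|\le1$ whenever $x\sim y$. An \emph{ascent} $x\to y$ of $u$ is a move with $u(y)=u(x)+1$. A path is \emph{ascending} if all of its moves are ascents. A single state counts as an ascending path.
\end{definition}

Note that every ascending path is a shortest path.

\begin{theorem}\label{thm:repair}
In a commutative world, let $F\subseteq S$ and let $J$ be a compact interval. Suppose that $h:S\setminus F\to J$ satisfies $|h(x)-h(y)|\le1$ for all neighbors $x,y\notin F$. Then there are a Lipschitz function $u:S\to J$ and $|F|$ disjoint ascending paths of $u$, one through each state of $F$, such that $u=h$ off these paths.
\end{theorem}

Appendix 1 contains the proof.

\subsection{Exact Solutions with Penalties}

\begin{theorem}\label{thm:mdp}
For every MDP on a commutative world there are $p$ disjoint shortest paths, one through each penalty, and a peak function with at most $|R|(1+2p|A|)$ peaks that equals $V^*$ at every state off these paths.
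\end{theorem}

This is also proved in Appendix 1. When $p=0$ there are no exceptions and at most $|R|$ peaks, which is the representation of \cite{byw}.

\subsection{The Number of Exceptions}

A shortest path in a grid can have length $d(N-1)$, so Theorem \ref{thm:mdp} gives $E\le pdN$. In fact the paths are much shorter on average. For $p\ge1$ let
\[
\Phi(N,d,p)=\min\big\{N^d,\ pN\sqrt{1+\log_N p}\,\big\}.
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, on every grid, the paths in Theorem \ref{thm:repair} (with $|F|=p\ge1$) and in Theorem \ref{thm:mdp} can be chosen to contain at most $C\,\Phi(N,d,p)$ states in total. In particular, $E\le C\,\Phi(N,d,p)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $N\ge2$, $d\ge1$, $p\ge1$ and $0<\gamma<1$, there is a grid MDP with one positive reward and at most $p$ penalties for which $E\ge\Phi(N,d,p)/32$.
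\end{theorem}

Appendices 2 and 3 contain the proofs. Note that the lower bound allows any number of peaks. Note also that when $p$ is polynomial in $N$, each penalty costs $O(N)$ exceptions in every dimension, as it does on a line.

\subsection{Algorithm}

The algorithm, \algo, keeps a set $X$ of states whose values are stored in a table. Peaks are placed on the set $B$ of states outside $X$ that have a neighbor in $X$. Their heights come from a \emph{reduced MDP} on $X\cup B$, which has the original rewards. In the reduced MDP a state of $X$ keeps its original actions. A state $b\in B$ may move to a neighbor in $X$ with discount $\gamma$, \emph{jump} to another $b'\in B$ with discount $\gamma^{\delta(b,b')}$, or stop with value $0$. Jumps ignore the penalties on the way, so the algorithm checks its answer and enlarges $X$ if necessary.

\begin{algorithm}[H]
\caption{\algo}
\begin{algorithmic}[1]
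\Procedure{Patch}{\textit{rewardSources}}
\State $X\gets X_0=\textit{rewardSources}\cup\{s:\text{every neighbor of $s$ is a penalty}\}$
\Loop
\State $B\gets\{s\notin X: s\text{ has a neighbor in }X\}$
\State $v\gets$ optimal value function of the reduced MDP on $X\cup B$
\State for $s\notin X\cup B$, evaluate $v(s)=\max_{b\in B}v(b)\gamma^{\delta(s,b)}$ on demand
\State $D\gets\{b\in B: v(b)>\gamma\max_{s\sim b}v(s)\}$
\If{$D=\emptyset$} \Return the table $v|_X$ and the peaks $v|_B$
\EndIf
\State $b\gets$ a state of $D$ of largest value; $b'\gets$ the end of an optimal jump from $b$
\State $X\gets X\cup\{b,b'\}$
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

Line 2 puts into the table every state that has a reward or could have negative value. Lines 4--6 form a candidate value function. Lines 7--8 test the Bellman equation at the only states where it can fail. Lines 9--10 turn a failure into a conflict and move both of its states into the table.

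\begin{theorem}\label{thm:algo}
In any reversible world, \algo\ stops after at most $E+1$ passes with $v=V^*$. It returns a table of $|X|\le|X_0|+2E$ states and at most $|A||X|$ peaks. Counting an evaluation of $\gamma^{\delta(s,t)}$ as one operation, its number of operations is polynomial in $|R|$, $|A|$ and $E$. On a grid with $p\geq1$, the table has $|R|+O(\Phi(N,d,p))$ states and the number of operations is polynomial in $|R|$, $d$ and $N$.
\end{theorem}

Appendix 4 contains the proof. The table found by \algo\ need not consist of $p$ paths.

\section{Examples}

We report no numerical experiments. Two examples, which can be checked by hand, illustrate Theorem \ref{thm:mdp}.

The first shows why the peaks must be allowed to move. On $\{-m,\dots,m\}^2$ with $m\ge2$, let $c=1/(1-\gamma^2)$. Put reward $1$ at the origin and reward $-c$ at $(1,0)$ and $(0,1)$. Away from the penalties $V^*=c\gamma^g$, where $g$ is the length of the shortest route to the origin that avoids them. Thus $g(x,y)=|x|+|y|$ if $x<0$ or $y<0$. In the remaining quadrant $g(x,y)=x+y+2$, except that $g(0,0)=0$ and $g(1,1)=6$. The original peak at the origin is therefore wrong on about a quarter of the grid. Two peaks of height $c\gamma$, at $(-1,0)$ and $(0,-1)$, are wrong on only four states. These form the path $(1,1),(1,0),(0,0)$ and the one-state path $(0,1)$.

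The second shows that reversibility alone is not enough. Join the roots of two complete binary trees of the same positive depth through one extra state with reward $-2/(1-\gamma)$, and put reward $1$ at one root. Then $V^*$ is positive on one tree and zero on the other. A single penalty thus forces $E\ge(|S|-1)/2$, although every shortest path has $O(\log|S|)$ states.

\section{Conclusion}

In a commutative world, the peak description of the value function survives arbitrary penalties outside one shortest path for each of them. On grids the worst-case number of exceptions is $\Theta(\Phi(N,d,p))$, and an exact solution of this kind can be computed without enumerating the state space.

We have not shown that the number of peaks in Theorem \ref{thm:mdp} is optimal, and we have not tried to optimize the running time of \algo. It also remains open whether the $p$ paths themselves can be found in polynomial time.

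\begin{thebibliography}{99}\small
\bibitem{byw} J. R. Bertram, X. Yang and P. Wei. Fast online exact solutions for deterministic MDPs with sparse rewards. arXiv:1805.02785, 2018.
\bibitem{memoryless} J. R. Bertram and P. Wei. Memoryless exact solutions for deterministic MDPs with sparse rewards. arXiv:1805.07220, 2018.
\bibitem{pursuit} J. R. Bertram and P. Wei. An efficient algorithm for multiple-pursuer-multiple-evader pursuit/evasion game. arXiv:1909.04171, 2019.
\bibitem{bach} F. Bach. Max-plus matching pursuit for deterministic Markov decision processes. Preprint, 2019.
\bibitem{cs13} D. Chakrabarty and C. Seshadhri. Optimal bounds for monotonicity and Lipschitz testing over hypercubes and hypergrids. \emph{STOC}, 2013. arXiv:1204.0849.
\bibitem{kms} S. Khot, D. Minzer and M. Safra. On monotonicity testing and Boolean isoperimetric-type theorems. \emph{SIAM J. Comput.}, 2018.
\bibitem{prw} R. K. S. Pallavoor, S. Raskhodnikova and E. Waingarten. Approximating the distance to monotonicity of Boolean functions. \emph{Random Structures Algorithms}, 2022.
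\bibitem{bkr} H. Black, I. Kalemaj and S. Raskhodnikova. Isoperimetric inequalities for real-valued functions with applications to monotonicity testing. \emph{ICALP}, 2023.
\bibitem{williams} K. Williams. Confirmation of the Daykin--Frankl conjecture. arXiv:2609.03087, 2026.
\bibitem{lr} E. Lehman and D. Ron. On disjoint chains of subsets. \emph{J. Combin. Theory Ser. A}, 2001.
\bibitem{bgjj} P. Bastide, C. Groenland, H. Jacob and T. Johnston. Exact antichain saturation numbers via a generalisation of a result of Lehman--Ron. arXiv:2207.07391, 2022.
\bibitem{cs24} D. Chakrabarty and C. Seshadhri. Directed hypercube routing, a generalized Lehman--Ron theorem, and monotonicity testing. arXiv:2409.02206, 2024.
\bibitem{gglrs} O. Goldreich, S. Goldwasser, E. Lehman, D. Ron and A. Samorodnitsky. Testing monotonicity. \emph{Combinatorica}, 2000.
\bibitem{cs16} D. Chakrabarty and C. Seshadhri. An $o(n)$ monotonicity tester for Boolean functions over the hypercube. \emph{SIAM J. Comput.}, 2016.
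\bibitem{btk} N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk. On the set of divisors of a number. \emph{Nieuw Arch. Wiskunde}, 1951.
\bibitem{mr} L. Mattner and B. Roos. Maximal probabilities of convolution powers of discrete uniform distributions. arXiv:0706.0843, 2007.
\bibitem{py} I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. \emph{Math. Oper. Res.}, 2015.
\end{thebibliography}

\newpage
\section{Appendix 1: Proof of One Path per Penalty}

\subsection{Part 1: Matchings between consecutive layers}

Fix a Lipschitz function $u$ on a commutative world. If $x\to y$, we call $x$ a \emph{predecessor} of $y$ and $y$ a \emph{successor} of $x$. Let $\suc(K)$ be the set of all successors of states in $K$. A set \emph{has distinct predecessors} if some injective map assigns a predecessor to each of its states, and similarly for successors.

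Consecutive ascents can be exchanged:
\begin{equation}\label{eq:swap}
x\to x+a\to x+a+b\quad\Longrightarrow\quad x\to x+b\to x+a+b .
\end{equation}
Indeed $a+b\ne0$, so $x+b\in S$ by (C1), and $u(x+b)$ is within $1$ of both $u(x)$ and $u(x)+2$.

\begin{lemma}\label{lem:persist}
Let $K_1=\suc(K_0)$ and $K_2=\suc(K_1)$. If $K_1$ has distinct predecessors in $K_0$, then $K_2$ has distinct predecessors in $K_1$.
\end{lemma}

\begin{proof}
Let $\mu:K_1\to K_0$ assign distinct predecessors, and suppose that the conclusion fails. By Hall's theorem there is an inclusion-minimal $T\subseteq K_2$ whose set $P$ of predecessors in $K_1$ satisfies $|P|<|T|$. Fix $z\in T$ and an ascent $z-a\to z$ with $z-a\in P$. By minimality and Hall's theorem, $T\setminus\{z\}$ can be matched into $P$, and this matching must use all of $P$. So there is a bijection $\sigma:P\to T\setminus\{z\}$ with $y\to\sigma(y)$ for all $y\in P$.

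Let $P_a$ be the set of $x\in K_1$ such that $x+a\in T$ and $x\to x+a$. It contains $z-a$. Take any $x\in P_a$ and put $y=\mu(x)+a$. Applying \eqref{eq:swap} to $\mu(x)\to x\to x+a$ gives $\mu(x)\to y\to x+a$, so $y\in P$. Applying it to $\mu(x)\to y\to\sigma(y)$ gives $\mu(x)\to\sigma(y)-a\to\sigma(y)$, so $\sigma(y)-a\in P_a$. Hence
\[
x\mapsto\sigma(\mu(x)+a)-a
\]
is an injection of the finite set $P_a$ into itself that misses $z-a$. This is impossible.
\end{proof}

\subsection{Part 2: Repairing the function}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
For a Lipschitz function $u:S\to J$, define
\[
S^{>}(u)=\{x\notin F:u(x)>h(x)\},\qquad S^{<}(u)=\{x\notin F:u(x)<h(x)\}.
\]
Along an ascent between states outside $F$, the difference $u-h$ cannot decrease. Therefore successors of states in $S^>(u)$ lie in $S^>(u)\cup F$, and predecessors of states in $S^<(u)$ lie in $S^<(u)\cup F$.

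Call $u$ \emph{admissible} if $S^<(u)$ has distinct predecessors. The constant function $\max J$ is admissible. A limit $u$ of admissible functions $u_n$ is admissible: we have $S^<(u)\subseteq S^<(u_n)$ for large $n$, the predecessor maps agree on $S^<(u)$ along a subsequence, and the ascents they use persist in the limit. By compactness we may choose an admissible $u$ that minimizes $\sum_x u(x)$.

We claim that $S^>(u)$ has distinct successors. If not, take an inclusion-minimal $K_0\subseteq S^>(u)$ with $|\suc(K_0)|<|K_0|$. States with different values of $u$ have no common successor, so $u$ is constant on $K_0$ by minimality. Hence the sets defined by $K_{i+1}=\suc(K_i)$ are pairwise disjoint. By minimality and Hall's theorem, all but one state of $K_0$ can be matched into $K_1$, and this matching covers $K_1$. Lemma \ref{lem:persist} now shows inductively that each $K_{i+1}$ has distinct predecessors in $K_i$.

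Let $Z=\bigcup_{i\geq0} K_i$ and $u'=u-\epsilon\mathbf 1_Z$, with $\epsilon>0$ small. No ascent of $u$ leaves $Z$, so $u'$ is Lipschitz. On $Z$, the function $u$ is at least its value on $K_0$, which exceeds $\min J$. So $u'$ takes values in $J$. Also $u'>h$ on $K_0$, so
\[
S^<(u')\subseteq\big(S^<(u)\setminus Z\big)\cup(Z\setminus K_0).
\]
With respect to $u$, the first set on the right has distinct predecessors, necessarily outside $Z$. The second has distinct predecessors inside $Z$. All these ascents are also ascents of $u'$. Thus $u'$ is admissible and has a smaller sum. This contradiction proves the claim.

Following the distinct successors partitions $S^>(u)\cup F$ into ascending paths, one ending at each state of $F$. Following the distinct predecessors partitions $S^<(u)\cup F$ into ascending paths, one starting at each state of $F$. Join the two paths at each state of $F$. The resulting paths are disjoint, and their union is $S^>(u)\cup F\cup S^<(u)$.
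\end{proof}

\subsection{Part 3: Constructing the peaks}

\begin{proof}[Proof of Theorem \ref{thm:mdp}]
Let $F$ be the set of penalties. For neighbors $x,y\notin F$, equation \eqref{eq:bellman} gives
\begin{equation}\label{eq:nonneg}
V^*(x)\ge\gamma V^*(y)\ge\gamma^2V^*(x).
\end{equation}
Hence both values are zero, or both are positive with ratio in $[\gamma,1/\gamma]$.

Divide $S\setminus F$ into classes: the states of positive value, the states of value zero, and each state of negative value by itself. No edge joins different classes. Put $h=\log_{1/\gamma}V^*$ on the first class. On every other class let $h$ be a constant, chosen so that values of $h$ in different classes differ by more than $|S|$. Apply Theorem \ref{thm:repair}. Since $u$ is Lipschitz, all states off the paths lie in one class. If there are no such states, or if their class is not the first, then a single peak of zero or negative height matches $V^*$ on them.

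Otherwise $W=\gamma^{-u}$ equals $V^*$ off the paths. Call a state a \emph{summit} if it has no successor. Then
\[
W(s)=\max_{t\text{ a summit}}W(t)\gamma^{\delta(s,t)}.
\]
Here $\ge$ holds because $u$ is Lipschitz, and equality is attained by following ascents from $s$. It remains to count the summits. At most $p$ lie on the paths, and at most $|R|-p$ others are reward sources.

Let $x$ be any remaining summit. Choose a neighbor $y=x+a$ with $V^*(x)=\gamma V^*(y)$. If $y$ were off the paths, it would be a successor of $x$. So $y$ lies on one of the paths, say $P$. Put $\theta=u(y)-u(x)\in[-1,1)$.

Since $V^*(x)>0$, an optimal trajectory from $x$ reaches a first reward source $z$, and $u(x)\equiv\log_{1/\gamma}V^*(z)\pmod 1$. Moreover $u$ is constant modulo $1$ on $P$. Thus for each $P$ there are at most $2|R|$ possible values of $\theta$.

Finally, $(P,a,\theta)$ determines $x$. Suppose that $x'\neq x$ has the same triple, with $y'=x'+a$ later than $y$ on $P$. By (C2),
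\[
u(x')-u(x)=u(y')-u(y)=\delta(y,y')=\delta(x,x').
\]
A shortest path from $x$ to $x'$ is then ascending, so $x$ is not a summit. Hence there are at most $|R|+2p|A||R|$ summits.
\end{proof}

\section{Appendix 2: Proof of the Upper Bound}

Fix a Lipschitz function $u$ on the grid. Write $x\prec y$ if $x\ne y$ and $u(y)-u(x)=\delta(x,y)$. This holds exactly when some ascending path of positive length leads from $x$ to $y$, and then every shortest path from $x$ to $y$ is ascending. A \emph{line} always means an axis-parallel line of the grid.

\begin{definition}
An \emph{exit} of $Y\subseteq S$ is an ascent from $Y$ to its complement. The set $Y$ is \emph{closed} if it has no exit. A set $G$ \emph{guards} $Y$ if it contains an endpoint of every exit. A \emph{violation} of $Y$ is a pair $x\prec y$ with $x\in Y$ and $y\notin Y$. Its \emph{length} is $\delta(x,y)$. An \emph{inversion} is a violation whose two states lie on a common line.
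\end{definition}

Parts 1--4 show that a set with few guards is near a closed set, and Part 5 applies this to the paths. In Parts 1--4, $G$ guards $Y$, and we put $q=|G|\ge1$ and $j=1+\log_Nq$.

We use Han's inequality in the following form. If a nonempty set $H\subseteq S$ has $n_\ell$ states on the line $\ell$, then, with $0\log 0=0$,
\begin{equation}\label{eq:han}
\sum_\ell n_\ell\log n_\ell\le|H|\log|H|.
\end{equation}
To see this, choose a uniform point of $H$. The left side divided by $|H|$ is the sum of the entropies of its coordinates, each conditioned on all the others. By the chain rule this is at most $\log|H|$. Since $n-1\le\frac12n\log_2n$ for integers $n\ge1$, it follows that $H$ spans at most $\frac12|H|\log_2|H|$ edges.

\subsection{Part 1: Few exits}

\begin{lemma}\label{lem:exits}
By changing $Y$ only on $G$, we can arrange that it has at most $2q\log_2(2q)$ exits. The new set is still guarded by $G$.
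\end{lemma}

\begin{proof}
Let $\kappa=\log_2(2q)$, so that any set of at most $2q$ states spans at most $q\kappa$ edges. Let $D$ be the set of states outside $G$ with more than $\kappa$ neighbors in $G$. Then $|D|<q$, since $q$ such states together with $G$ would span more than $q\kappa$ edges. So $G\cup D$ spans at most $q\kappa$ edges.

Put $c\in G$ in the new set exactly when it has at most $\kappa$ successors outside $Y\cup G$. Every exit still has an endpoint in $G$, and at most $q\kappa$ exits lead from $G$ to $S\setminus G$.

Consider an exit $x\to c$ of the new set with $x\notin G$ and $c\in G$. Then $x\in Y$, and $c$ has more than $\kappa$ successors $c+b\notin Y\cup G$. For each of them, \eqref{eq:swap} gives $x\to x+b\to c+b$. This path contains an exit of $Y$, so $x+b\in G$. Thus $x\in D$. All exits that end in $G$ therefore lie within $G\cup D$, and there are at most $q\kappa$ of them.
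\end{proof}

\subsection{Part 2: Few inversions}

\begin{lemma}\label{lem:inv}
If $Y$ has at most $2q\log_2(2q)$ exits, then it has at most $37qN^2j$ inversions.
\end{lemma}

\begin{proof}
Mark each line that contains an exit. The number of marked lines is $\Lambda\le2q\log_2(2q)\le2q^2$, and every inversion lies on a marked line. Let $\deg x$ be the number of marked lines through $x$. Let $H=\{x:\deg x\ge8j\}$ and $\Sigma=\sum_{x\in H}\deg x$.

\emph{Inversions with an endpoint in $H$.} We have $|H|\le N\Lambda\le(Nq)^2=N^{2j}$. Every integer $n\ge0$ satisfies $n\le\sqrt N+2n\log_Nn$. Apply this to $n=|H\cap\ell|$, sum over the marked lines, and use \eqref{eq:han}:
\[
\Sigma\le\sqrt N\Lambda+4j|H|\le\sqrt N\Lambda+\Sigma/2 .
\]
The number of these inversions is therefore at most
\[
N\Sigma\le2N^{3/2}\Lambda\le4N^{3/2}qj\log_2N\le5qN^2j,
\]
where we used $\log_2(2q)\le j\log_2N$ and $\log_2N\le1.1\sqrt N$.

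\emph{Inversions with no endpoint in $H$.} The segment of an inversion contains an exit, and hence a guard. So the inversion has the form $(c-ka,\ c+la)$ with $c\in G$, $a\in A$ and $0\le k,l<N$. Fix $(c,k,l)$, and write $x_a=c-ka$ and $y_a=c+la$. Among the directions $a$ for which $(x_a,y_a)$ is such an inversion, keep one for each axis that occurs. The resulting set $I$ contains at least half of these directions.

For $a,b\in I$ we have $x_a\prec y_b$, by way of $c$. The shortest path from $x_a$ that takes $l$ steps in direction $b$ and then $k$ steps in direction $a$ is thus ascending. It starts in $Y$ and ends at $y_b\notin Y$, so it contains an exit. Hence the line through $x_a$ parallel to $b$ or the line through $y_b$ parallel to $a$ is marked. Counting ordered pairs gives
\[
|I|^2\le\sum_{a\in I}\deg x_a+\sum_{b\in I}\deg y_b\le16j|I|.
\]
Each of the $qN^2$ triples $(c,k,l)$ therefore accounts for at most $32j$ inversions.
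\end{proof}

\subsection{Part 3: Sorting}

\begin{lemma}\label{lem:sort}
There are a closed set $Z$ and a perfect matching from $Y\setminus Z$ to $Z\setminus Y$, consisting of violations of $Y$, whose total length is at most the number of inversions of $Y$.
\end{lemma}

\begin{proof}
Place a token on each state of $Y$. While the occupied set has an exit $x_0\to x_0+a$, let $\Pi$ be the coordinate hyperplane through $x_0$ perpendicular to $a$. Simultaneously move a token along every exit $x\to x+a$ with $x\in\Pi$. We claim that the number of inversions drops by at least the number of tokens moved.

First consider a line parallel to $a$ on which a token moves from $x$ to $x+a$. Each inversion on this line lies in a unique maximal ascending segment. The segment containing both $x$ and $x+a$ loses exactly one inversion. Any other segment containing $x$ starts at $x$, and any other segment containing $x+a$ ends at $x+a$. Neither gains an inversion.

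All other affected lines lie in $\Pi$ or $\Pi+a$. Group each ordered pair $(x,y)$ on a line of $\Pi$ with $(x+a,y+a)$. We check that no group gains inversions.

\begin{enumerate}
\item[Case 1:] $x\prec y$ and $x+a\prec y+a$. Then $u(x+a)-u(x)=u(y+a)-u(y)$, so both or neither of these two moves are ascents. If neither is, nothing changes. If both are, let $k_x$ and $k_y$ count the tokens on $\{x,x+a\}$ and $\{y,y+a\}$. Afterwards the group has exactly $\max(0,k_x-k_y)$ inversions, and before it had at least that many.
\item[Case 2:] Only $x\prec y$. The move from $y$ to $y+a$ is not an ascent, since otherwise the shortest path from $x$ through $x+a$ to $y+a$ would be ascending. So $y$ is unchanged, and $x$ can only lose a token.
\item[Case 3:] Only $x+a\prec y+a$. Similarly, the move from $x$ to $x+a$ is not an ascent. So $x+a$ is unchanged, and $y+a$ can only gain a token.
\end{enumerate}
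If neither relation holds, the group has no inversion. This proves the claim.

The process thus ends at a closed set $Z$, and the number of token moves is at most the initial number of inversions. Let $\pi:Y\to Z$ send the initial position of each token to its final position. From each $x\in Y\setminus Z$, iterate $\pi$ until it leaves $Y$. This matches $Y\setminus Z$ to $Z\setminus Y$ by violations. Their total length is $\sum_Zu-\sum_Yu$, which is the number of token moves.
\end{proof}

\subsection{Part 4: Few short violations}

\begin{lemma}\label{lem:short}
For an integer $L\ge1$, any family of pairwise disjoint violations of $Y$ of length at most $L$ has at most $28qL$ members.
\end{lemma}

\begin{proof}
Let $h=u-\epsilon\mathbf 1_Y$, with $0<\epsilon<1$ so small that $h$ changes by more than $1$ only across exits. For each integer $t$, let $h_t$ be $h$ truncated to the interval $J_t=[tL-1,(t+2)L]$, and let
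\[
G_t=\{c\in G:\ tL-2\le u(c)\le(t+2)L+2\}.
\]
If an exit has no endpoint in $G_t$, then $h_t$ is equal at its two ends. So Theorem \ref{thm:repair} applies to $h_t$ with $F=G_t$ and $J=J_t$. An ascending path of a function with values in $J_t$ has at most $2L+2\le4L$ states. Hence $h_t$ agrees with a Lipschitz function outside a set of at most $4L|G_t|$ states.

A violation $(x,y)$ of length at most $L$ with $tL\le u(x)<(t+1)L$ satisfies $h_t(y)-h_t(x)=\delta(x,y)+\epsilon$, so it meets that set. Each guard belongs to at most $(2L+4)/L+1\le7$ of the sets $G_t$. Summing over $t$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:near}
If $Y$ is guarded by $q\ge1$ states, then some closed set $Z$ satisfies
\[
|Y\triangle Z|\le160\,qN\sqrt{1+\log_Nq}.
\]
\end{lemma}

\begin{proof}
Change $Y$ on at most $q$ states as in Lemma \ref{lem:exits}. Lemmas \ref{lem:inv} and \ref{lem:sort} give a closed set $Z$ and a matching of total length at most $37qN^2j$. Put $L=\lceil N\sqrt j\rceil\le\frac32N\sqrt j$. By Lemma \ref{lem:short}, the matching has at most
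\[
28qL+37qN^2j/L\le79\,qN\sqrt j
\]
pairs. The original set therefore differs from $Z$ on at most $q+158\,qN\sqrt j$ states.
\end{proof}

\subsection{Part 5: Total length of the paths}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The paths constructed in Appendix 1 have union $S^>(u)\cup F\cup S^<(u)$. The set $S^>(u)$ is guarded by $F$ and is a disjoint union of at most $p$ ascending paths. The same holds for $S^<(u)$ with respect to $-u$. It thus suffices to bound $n=|S^>(u)|$ from these two properties, and we may assume $n\ge8p$.

Let $L=\lfloor n/(8p)\rfloor\ge n/(16p)$. Give each $x\in S^>(u)$ the label in $\{1,\dots,2L\}$ that is congruent to $\lfloor u(x)\rfloor+r$ modulo $2L$. Choose the integer $r$ so that at most $n/(2L)\le8p$ states have label $L$. Let $Y$ consist of the states with labels $1,\dots,L$. Every exit of $Y$ starts at label $L$ or ends in $F$, so $Y$ is guarded by at most $9p$ states.

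After discarding fewer than $2L$ states at each end of each path in $S^>(u)$, the remaining states form ascending blocks labeled $1,\dots,2L$. These blocks contain at least $n-4Lp\ge n/2$ states. A closed set either misses the whole first half of a block or contains the whole second half. Every closed set therefore differs from $Y$ on at least $n/4$ states. Lemma \ref{lem:near} gives
\[
n\le4\cdot160\cdot9pN\sqrt{1+\log_N(9p)}=O\big(pN\sqrt{1+\log_Np}\,\big),
\]
with an absolute constant since $N\ge2$. The bound $N^d$ is trivial.
\end{proof}

\section{Appendix 3: Proof of the Lower Bound}

Let $Q$ be a box in the grid with one corner at the origin $o$. The \emph{rank} of a state is the sum of its coordinates, and $n$ is the largest rank in $Q$. We use two known facts.
\begin{enumerate}
\item The box $Q$ can be partitioned into chains of the coordinatewise order, each having exactly one state of every rank $r,r+1,\dots,n-r$, for some $r\le n/2$ depending on the chain \cite{btk}.
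\item A sum of $i$ independent uniform variables on $\{0,\dots,N-1\}$ takes no value with probability greater than $2/(N\sqrt i)$ \cite[inequality (5)]{mr}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that $Q$ has $i\ge1$ sides of full length $N$. Its \emph{wall} is the set of its states of rank $\lceil n/2\rceil$. The wall meets each line at most once. Together with the second fact, this bounds its size $w$ by
\begin{equation}\label{eq:wall}
w\le\min\big\{|Q|/N,\ 2|Q|/(N\sqrt i)\big\}.
\end{equation}

\emph{The MDP.} Put reward $1$ at $o$ and reward $-\lambda$ on the wall. The largest value of $V^*$ on the wall is continuous in $\lambda$, positive at $\lambda=0$, and negative for large $\lambda$. Choose $\lambda>0$ so that it is $0$. If the wall has rank $1$, all its states are neighbors of $o$. Otherwise $o$ has a neighbor that is not a penalty, and \eqref{eq:nonneg} applies. In both cases $o$ has a neighbor of nonnegative value, so $V^*(o)\ge1$.

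If $y\in Q$ is below the wall, then $V^*(y)\ge\gamma^{\delta(y,o)}V^*(o)>0$. If $x\in Q$ is above the wall, then $V^*(x)<\gamma^{\delta(x,o)}V^*(o)$. Indeed, an optimal trajectory from $x$ never reaches $o$, or reaches it after more than $\delta(x,o)$ steps, or follows a shortest path and pays a penalty. Hence $(x,y)$ is a conflict whenever, in addition, $y\le x$ coordinatewise.

Let $W$ be a peak function. Suppose first that $W$ is positive everywhere. A chain starting at rank $r$ contains one wall state, which is an exception, and $\lfloor n/2\rfloor-r$ disjoint conflicts off the wall. So at least half of its $n-2r+1$ states are exceptions. Suppose next that $W$ is positive nowhere. Then every state of $Q$ below the wall is an exception, and there are at least $(|Q|-w)/2\ge|Q|/4$ of these. In both cases $W$ has at least $|Q|/4$ exceptions.

\emph{The box.} It remains to find $Q$ with $w\le p$ and $|Q|\ge\Phi/8$. Let $j=1+\log_Np$ and $T=pN\sqrt j/4\ge\Phi/4$.

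\begin{enumerate}
\item[Case 1:] $T<N$. Take a single line. Then $w=1$ and $|Q|>T$.
\item[Case 2:] $T\ge N^d$. Take the whole grid. If $j\ge d$, then $w\le N^{d-1}\le p$. Otherwise \eqref{eq:wall} gives $w\le2T/(N\sqrt j)\le p$.
\item[Case 3:] $N\le T<N^d$. Take $i=\lfloor\log_NT\rfloor$ sides of length $N$, one side of length $\lfloor T/N^i\rfloor$, and all other sides of length $1$. Then $T/2\le|Q|\le T$. Since $\log_NT\ge j-2$, we have $i\ge\max(1,j-3)\ge j/4$. So $w\le4T/(N\sqrt j)=p$.\qedhere
\end{enumerate}
\end{proof}

\section{Appendix 4: Proof of Algorithm}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
A state outside $X_0$ has reward $0$ and a neighbor that is not a penalty. Its optimal value is nonnegative by \eqref{eq:nonneg}, which holds in every reversible world.

\emph{The stopping test.} Consider one pass. If $B$ is empty, then $X=S$ and $v=V^*$. Otherwise, the stop and jump actions ensure that $v\ge0$ on $B$ and that the formula in line 6 also holds on $B$. For all neighbors $s,s'$ we have
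\begin{equation}\label{eq:super}
v(s)\ge R(s)+\gamma v(s').
\end{equation}
If either state is in $X$, this holds because the move is an action of the reduced MDP. If neither is, it follows from line 6 and the triangle inequality. Iterating \eqref{eq:super} along an optimal trajectory gives $v\ge V^*$.

The function $v$ satisfies \eqref{eq:bellman} on $X$ by construction. It also does so outside $X\cup B$, by a step toward the best peak. So it fails \eqref{eq:bellman} exactly on $D$, and $v=V^*$ when $D$ is empty.

\emph{Each failed pass finds a conflict.} For the state $b$ in line 9,
\[
v(b)>\gamma\max_{s\sim b}v(s)\ge\gamma\max_{s\sim b}V^*(s)=V^*(b)\ge0 .
\]
An optimal action at $b$ in the reduced MDP is therefore a jump, and $v(b)=\gamma^{\delta(b,b')}v(b')$ with $v(b')>v(b)>0$.

We show that $v(b')=V^*(b')$. Let $\Psi=(1+\gamma)v-R$. If $s\notin D$ and $s'$ is a neighbor with largest $v$, then $v(s)=R(s)+\gamma v(s')$. By \eqref{eq:super}, also $v(s')\ge R(s')+\gamma v(s)$. Subtracting gives $\Psi(s')\ge\Psi(s)$. Since $R=0$ on $B$ and $b$ has the largest value in $D$, the number $\Psi(b')$ exceeds $\Psi$ everywhere on $D$. Hence the trajectory from $b'$ that always moves to a neighbor with largest $v$ never meets $D$. Its return in the original MDP is then $v(b')$, so $V^*(b')=v(b')$. Thus $(b,b')$ satisfies \eqref{eq:conflict}.

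\emph{Complexity.} Conflicts found in different passes are disjoint, and every peak function has an exception in each of them. So at most $E$ passes fail, and $|X|\le|X_0|+2E$. We have $|B|\le|A||X|$ and $|X_0|\le|R|+p|A|$, and $X_0$ is found by examining the neighbors of the penalties. Each reduced MDP is deterministic with action-dependent discounts, so it can be solved in a number of operations polynomial in its numbers of states and actions \cite{py}.

On a grid all degrees lie between $d$ and $2d$, so $|X_0|\le|R|+2p$. Theorem \ref{thm:upper} now gives the remaining claims.
\end{proof}

\end{document}
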